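# Repairing Almost-Feasible Assignment Rules: A Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how rarely a rule with agent-independent prices must give one item to two agents in order to be close to a feasible, strategy-proof mechanism. For assignment without money and with $m$ items, the known guarantee requires a conflict probability below $1/m!$. For a fixed number of agents and a fixed small Hamming distance, we show that the threshold is $\exp(-\widetilde\Theta(\sqrt m))$ over a class of independent preference distributions that includes the uniform one. The upper bound uses a feasibility transform that removes conflicts by offering agents *more* items. This is necessary: a transform that only withdraws items can fail at conflict probability about $2^{-m}$. The lower bound holds against all deterministic strategy-proof mechanisms. We apply the results to learning mechanisms from samples and to rarely manipulable rules.

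## 1 INTRODUCTION

A simple way to make an assignment rule truthful is to let each agent choose from a menu that depends only on the reports of the others. The difficulty is feasibility, since two agents may choose the same item. When the menus are learned from data, such conflicts can be made rare, but they need not disappear.

Narasimhan and Parkes [1] remove the remaining conflicts with a transform based on work of Hashimoto [2]. An agent is left unassigned whenever one of its possible reports would lead to a conflict. Under a smoothness assumption, this multiplies the conflict probability by at most a constant times the number of types of an agent. When types are rankings of $m$ items, that number is $m!$.

This factor could be a weakness of one transform. It could also mean that some almost-feasible rules have no strategy-proof mechanism nearby. We therefore ask:

*How rare must its conflicts be for a menu rule to be close to some feasible, strategy-proof mechanism?*

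The main result is that, for a fixed number of agents and a fixed small distance, the threshold lies between

$$\exp\big(-\mathcal O(\sqrt m\ln m)\big)\qquad\text{and}\qquad \exp\big(-\Omega(\sqrt m)\big).$$

Both bounds concern the same class of independent distributions, in which no small set of items is ranked much worse than it would be at random. The distribution in the lower bound is not uniform.

- **Withdrawing items is not enough.** For transforms that only shrink menus, the threshold is $2^{-\Theta(m)}$. The positive half of this statement holds for all independent distributions and any $n\le m$ agents.
- **Adding items helps.** We add about $\sqrt m$ *decoys* to each large menu. They are rarely chosen, but they stop an agent from choosing far down its ranking. Every remaining conflict then has a short description, which makes it cheap to remove.
- **Nothing does much better.** Using a projective plane, we construct a rule that can hide an equality test on $\Omega(\sqrt m)$ bits. Blocking the test requires adding an item to a menu, and a single added item creates a conflict elsewhere.

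### 1.1 RELATED WORK

The closest result is Lemma 5 of [1], which gives the factor $m!$. Hashimoto [2] analyzes his construction in large markets. More recently, GemNet [3] makes learned auction menus compatible by adjusting their prices with integer programs, and MenuNet [4] penalizes capacity violations during training. We know of no earlier lower bound that applies to every feasibility transform. Transformations from approximate to exact incentive compatibility are known in Bayesian settings with money [5, 6], but these do not give dominant strategies.

Our question is an assignment analogue of the quantitative Gibbard–Satterthwaite theorem [7, 8, 9], and we compare the two in Section 7. It also resembles the removal lemma of Friedgut and Regev for set families with few disjoint pairs [10], although here deletion alone is not enough.

We borrow three standard tools: rectangle covers and equality tests from communication complexity [11], Broder's identity for random orders [12], and a second-moment bound for points and lines [13].

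**Organization.** Section 2 fixes the setting, and Section 3 shows the limits of shrinking menus. Section 4 describes the transform and Section 5 bounds its cost. Section 6 proves the lower bound, and Section 7 gives applications.

## 2 PROBLEM SETTING

There are $n\ge2$ agents and $m\ge2$ items, and no money. The type $\theta_i$ of agent $i$ is a strict ranking of $[m]$. Being unassigned, written $\phi$, is worse than any item. We write $\mathrm{top}_i(S)$ for the agent's favorite item in $S$, with $\mathrm{top}_i(\emptyset)=\phi$. Its position in the ranking is $\mathrm{rank}_i(S)$, where position 1 is best.

An *outcome rule* $f$ deterministically maps each profile $\theta$ to an item or $\phi$ for each agent. It has a *conflict* at $\theta$ if two agents receive the same item, and is *feasible* if it has no conflicts. Let $\mathcal M_{\rm SP}$ be the set of feasible rules under which no agent ever gains by misreporting.

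Profiles are drawn from a distribution $\mathcal D$. Types are independent across agents except in Section 7.1. Define

$$\varepsilon(f)=\mathbf P(f\text{ has a conflict at }\theta),\qquad d(f,h)=\frac1n\sum_{i=1}^n\mathbf P\big(f_i(\theta)\ne h_i(\theta)\big).$$

Thus $d$ is the expected normalized Hamming distance used in [1]. The cost of the best repair of $f$ is

$$\Delta(f)=\min_{h\in\mathcal M_{\rm SP}}d(f,h).$$

## 3 MENU RULES AND THE LIMITS OF SHRINKING

A *menu rule* has the form $f_i(\theta)=\mathrm{top}_i(M_i(\theta_{-i}))$ for sets $M_i(\theta_{-i})\subseteq[m]$. These are the agent-independent rules of [1], with $M_i$ the set of affordable items. By the standard characterization [1, 14], $\mathcal M_{\rm SP}$ is exactly the set of feasible menu rules. With two agents, we say that the type $\theta_1$ *offers* the set $M_2(\theta_1)$, and vice versa.

For a uniformly random ranking and $M\ne\emptyset$,

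$$\mathbf P\big(\mathrm{top}(M)\neq\mathrm{top}(M')\big)=\frac{|M\triangle M'|}{|M\cup M'|},\tag{1}$$

since the two choices differ exactly when the favorite of the union lies in the symmetric difference [12].

**Example 1.** Take two agents with uniform rankings, and fix $1\le k<m$. Let $W_i$ be the set of the $k$ worst items of agent $i$. Agent 1 offers $W_1$, and agent 2 offers the single item $\mathrm{top}_2(W_2)$. There is a conflict exactly when $W_1=W_2$, so $\varepsilon(f)=1/\binom mk$.

*Shrinking menus costs at least $1/2$.* Condition on $W_1=W_2$. Each ranking remains uniform, and given $\theta_1$ the disputed item is uniform on $W_1$. A feasible rule with smaller menus must empty agent 1's menu or drop the disputed item from agent 2's menu. The conditional probabilities of these events equal the unconditional probabilities that agent 1, respectively agent 2, changes its item. They sum to at least 1.

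*Adding one item costs $1/(2k+2)$.* Let agent 1 offer its $k+1$ worst items. Agent 2 now always chooses outside $W_2$, so the rule is feasible. Its distance from $f$ is $1/(2k+2)$ by (1).

This repair is optimal. Under the same conditioning, any feasible rule changes one of the two menus, and a changed menu changes the choice with probability at least $1/(k+1)$. Hence $\Delta(f)=1/(2k+2)$.

For $k=\lfloor m/2\rfloor$, the conflict probability is at most $(m+1)2^{-m}$. Every transform that only shrinks menus, including the one in [1], still loses at least $1/2$.

## 4 A TWO-STEP FEASIBILITY TRANSFORM

The first step adds decoys to menus, and the second empties some menus. The first step needs care, because a decoy added for one agent may already be in the menu of another. Deleting it there could expose conflicts that its presence was preventing.

**Step I: Padding.** The parameters are integers $r\ge1$ and $L\ge\sqrt m$, and a *pool* $X\subseteq[m]$ of at least $r+2$ items. Let $T_j(k)$ be the set of agent $j$'s $k$ favorite pool items, and let $x_j$ be its $(r+1)$-st favorite pool item. Call a menu *small* if it has fewer than $\sqrt m$ items, and *large* otherwise.

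Write $M_i=M_i(\theta_{-i})$. The padded menu $M_i'$ is empty if any of the following holds:

- (a) Some agent $j\ne i$ has fewer than $r+2$ pool items among its top $L$ items.
- (b) Two distinct agents $j,k\ne i$ have $T_j(r+2)\cap T_k(r+2)\ne\emptyset$.
- (c) Some agent $j<i$ has $M_i\cap T_j(r+1)=\{x_j\}$.
- (d) $M_i$ is small and meets $X$.

Otherwise, a small menu is unchanged, and a large menu becomes

$$M_i'=M_i\cup\Big(X\setminus\bigcup_{j\ne i}C_{ij}\Big),\qquad C_{ij}=\begin{cases}T_j(r+1)&\text{if }j<i\text{ and }M_i\cap T_j(r+1)=\emptyset,\\ T_j(r)&\text{otherwise.}\end{cases}$$

None of this depends on $\theta_i$, so the result is a menu rule.

**Step II: Pruning.** This step takes any menu rule, with menus $M_i$, and a family $\mathcal S$ of sets of items. We say that $\mathcal S$ *covers* the rule if, whenever an agent $i$ is in a conflict over an item $o$, some $S\in\mathcal S$ satisfies $M_i\subseteq S$ and $\mathrm{top}_i(S)=o$.

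Treat separately each pair $i<j$ and each profile $z$ of the remaining agents. For $(o,S,S')\in[m]\times\mathcal S^2$, define

$$R_i=\{\theta_i:\ \mathrm{top}_i(S)=o,\ \ o\in M_j(\theta_i,z)\subseteq S'\},$$
$$R_j=\{\theta_j:\ \mathrm{top}_j(S')=o,\ \ o\in M_i(\theta_j,z)\subseteq S\}.$$

Start with all types unmarked and go through the triples in a fixed order. For each triple, compare the unmarked parts of $R_i$ and $R_j$, and mark the part with smaller probability, breaking ties arbitrarily.

After all pairs and all $z$ have been treated, empty $M_j(\theta_i,z)$ for each type $\theta_i$ marked for $(i,j,z)$. Likewise, empty $M_i(\theta_j,z)$ for each marked $\theta_j$.

**Theorem 1.** *If $\mathcal S$ covers the menu rule $f$, then pruning gives a rule $h\in\mathcal M_{\rm SP}$ with*

$$d(f,h)\le\frac n2\,|\mathcal S|\sqrt{m\,\varepsilon(f)}.$$

*Proof.* The result is a menu rule, and emptying a menu creates no conflict. Each conflict between $i$ and $j$ lies in some rectangle $R_i\times R_j$, so one of its two types is marked. Hence $h$ is feasible.

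Fix $i,j,z$, and let $\varepsilon_z$ be the probability that $i$ and $j$ conflict given $z$. Every pair of types in $R_i\times R_j$ is a conflict. Let $a_k$ and $b_k$ be the probabilities of the two unmarked parts at the $k$-th triple. The rectangles formed by these parts are disjoint, since one side of each is immediately marked. Thus $\sum_ka_kb_k\le\varepsilon_z$, and the total marked probability is

$$\sum_k\min(a_k,b_k)\le\sum_k\sqrt{a_kb_k}\le|\mathcal S|\sqrt{m\varepsilon_z}.$$

Average over $z$ using concavity, sum over the $\binom n2$ pairs, and divide by $n$. □

## 5 DISTANCE GUARANTEE

Decoys are cheap when agents usually find a good item in a large menu. We use the following condition, lettered to distinguish it from Assumption A of [1].

**Assumption B.** There is $\alpha\ge1$ such that $\mathbf E[\mathrm{rank}_i(S)]\le\alpha m/|S|$ for every agent $i$ and every set $S$ with $1\le|S|\le\lceil\sqrt m\rceil$.

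Uniform rankings satisfy this with $\alpha=1$, since the expectation is $(m+1)/(|S|+1)$. Plackett–Luce rankings satisfy it when all weights are within a factor $\alpha$ of each other. It also holds with constant $\alpha$ when the first $\mathcal O(\sqrt m)$ positions are arbitrary and the rest are in uniformly random order.

**Theorem 2.** *Let $f$ be a menu rule, and let types be independent.*

*(i) For every distribution, $\Delta(f)\le n\,2^{m-1}\sqrt{m\,\varepsilon(f)}$. This bound is achieved by emptying menus.*

*(ii) There is an absolute constant $C$ such that, under Assumption B and for every $\delta\in(0,1]$,*

$$\varepsilon(f)\le\exp\Big(-C\,(n\alpha/\delta)^{10}\sqrt m\,\ln m\Big)\quad\Longrightarrow\quad\Delta(f)\le\delta.$$

Part (i) and Example 1 give the threshold $2^{-\Theta(m)}$ for transforms that only shrink menus. Part (ii) improves on part (i) when $m$ is large compared with $n\alpha/\delta$. We have not optimized the exponent 10.

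### 5.1 PROOF

Part (i) is Theorem 1 with $\mathcal S$ the family of all sets. For part (ii), let $f'$ be the padded rule. There are two ingredients:

- *Conflicts of $f'$ (Lemma 3):* Padding creates no conflict, and every remaining conflict involves only small menus or highly ranked items.
- *Distance to $f'$ (Lemma 4):* For suitable parameters, padding rarely changes an assignment.

**Lemma 3.** *Suppose that agents $i<j$ both receive $o$ under $f'$ at $\theta$. Then both receive $o$ under $f$. Moreover, each of them has a small padded menu or ranks $o$ among its top $L$ items.*

*Proof.* Conditions (a)–(d) fail for both agents. By (a), each has at least $r+2$ pool items among its top $L$. By (b), for every third agent $k$, the set $T_k(r+2)$ is disjoint from $T_i(r+2)\cup T_j(r+2)$. Also $C_{ij}=T_j(r)$, because $j>i$. Therefore

$$M_i\text{ large}\ \Longrightarrow\ M_i'\supseteq T_i(r+1)\setminus T_j(r)\ne\emptyset,\tag{2}$$
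$$M_j\text{ large}\ \Longrightarrow\ M_j'\supseteq T_j(r+2)\setminus C_{ji}\ne\emptyset.\tag{3}$$

This proves the second claim.

Since $M_i\subseteq M_i'$ and $M_j\subseteq M_j'$, the first claim follows once we show $o\in M_i\cap M_j$. This is clear if $o\notin X$, so let $o\in X$. Both menus are then large by (d), and $o\in T_i(r+1)$ by (2).

Suppose $o\notin M_j$. Then $o\notin C_{ji}$, which forces $C_{ji}=T_i(r)$ and $o=x_i$. By the definition of $C_{ji}$, the menu $M_j$ meets $T_i(r+1)$, so it contains some $y\in T_i(r)$. Agent $i$ chose $x_i$, so (2) gives $T_i(r)=T_j(r)$. Agent $j$ therefore prefers $y$ to $o$, a contradiction. Hence $o\in M_j$, and consequently $C_{ji}=T_i(r)$.

Suppose $o\notin M_i$. Then $o\notin T_j(r)$. Agent $j$ chose $o$, so $M_j'$ misses $T_j(r)$, and (3) gives $T_j(r)=T_i(r)$. It follows that $o=x_i$ and $M_j\cap T_i(r+1)=\{x_i\}$. This is condition (c) for agent $j$, a contradiction. □

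**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Under Assumption B, if $\sqrt m\ge C_0(n\alpha/\delta)^{10}$, then there are padding parameters with $L=\mathcal O(n^3\alpha^2\delta^{-4}\sqrt m)$ and $d(f,f')\le\delta/2$.*

*Proof.* Set $\eta=\delta/10$ and

$$R=\Big\lceil\frac n\eta\Big\rceil,\qquad s=\Big\lfloor\frac{\eta\sqrt m}{2\alpha(R+2)}\Big\rfloor,\qquad L=\Big\lceil\frac{n(R+2)\alpha m}{\eta s}\Big\rceil.$$

For large $C_0$, we have $1\le s\le\sqrt m\le L$, the stated bound on $L$, and $n^4L^2\le m^{3/2}$.

Let $Q$ be the set of items that each agent ranks in its top $L$ with probability at most $2nL/m$. Each agent excludes at most $m/(2n)$ items, so $|Q|\ge m/2$. Choose $r$ uniformly from $[R]$. Independently, choose $X$ uniformly among the subsets of $Q$ of size $(R+2)s$. Then $|X|\le\eta\sqrt m/(2\alpha)$, and any fixed item lies in $X$ with probability at most $\eta/(\alpha\sqrt m)$.

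Fix an agent $i$. Its assignment can change in five ways.

1. *Condition (a) holds.* Split $X$ into $R+2$ blocks of size $s$. By Markov's inequality, a given block misses a given agent's top $L$ with probability at most $\alpha m/(sL)$. A union bound gives $\eta$.
2. *Condition (b) holds and (a) fails.* Some pool item is then in the top $L$ of two agents. By independence, the probability is at most $\binom n2|X|(2nL/m)^2\le\eta$.
3. *Condition (c) holds.* Given $X$, $\theta$ and $j$, this happens for at most one value of $r$. The probability is at most $n/R\le\eta$.
4. *Condition (d) holds.* The probability is at most $\sqrt m\cdot\eta/(\alpha\sqrt m)\le\eta$.
5. *The menu is large and the agent prefers some pool item to all of it.* The menu is independent of $\theta_i$ and contains $\lceil\sqrt m\rceil$ items, so $\mathbf E[\mathrm{rank}_i(M_i)\mid\theta_{-i}]\le\alpha\sqrt m$. The probability is again at most $\eta$.

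The average of $d(f,f')$ over $X$ and $r$ is therefore at most $5\eta=\delta/2$. □

We now finish part (ii). If $\sqrt m<C_0(n\alpha/\delta)^{10}$, then $m<C_0(n\alpha/\delta)^{10}\sqrt m$, and part (i) gives the claim for large $C$.

Otherwise, pad as in Lemma 4. Let $\mathcal S$ consist of all sets that contain at most $L$ items or omit at most $L$ items, so that $|\mathcal S|\le2(m+1)^L$. By Lemma 3, this family covers $f'$. Indeed, if the agent's padded menu is small, take $S$ to be that menu. If not, take all the items that the agent ranks no higher than $o$.

Lemma 3 also gives $\varepsilon(f')\le\varepsilon(f)$. By Theorem 1,

$$\Delta(f)\le\frac\delta2+n(m+1)^L\sqrt{m\,\varepsilon(f)},$$

which is at most $\delta$ for large $C$. This proves Theorem 2. □

## 6 A NEARLY MATCHING LOWER BOUND

The exponent $\sqrt m$ cannot be improved by any transform.

**Theorem 5.** *For two agents and every sufficiently large $m$, there are independent type distributions satisfying Assumption B with $\alpha=7$, and a menu rule $f$, such that*

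$$\varepsilon(f)\le2^{-\sqrt m/300}\qquad\text{and}\qquad\Delta(f)\ge10^{-4}.$$

For $n>2$, add agents with uniform rankings who receive nothing and influence nothing. Fixing their reports shows that the distance remains at least $2\cdot10^{-4}/n$.

### 6.1 PROOF

Let $q$ be the largest power of 2 with $2q^2\le m$, and let $t=\lfloor q/100\rfloor$. For large $m$, we have $t\ge\sqrt m/300$. Fix a projective plane of order $q$. It has $\nu=q^2+q+1$ points and $\nu$ lines. Each line has $q+1$ points, each point is on $q+1$ lines, and two distinct lines meet in exactly one point.

The proof has three parts:

- *Choosing sets of points (Lemmas 6 and 7):* We find sets that interact well with every small modification of the lines.
- *Constructing the rule:* Conflicts occur only when the two agents hold the same half of the same set.
- *Excluding repairs (Lemma 8 and the final argument):* A nearby feasible rule must add a point to a menu, and a line through that point yields a conflict.

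Call a point *rich* for a set $\mathcal L$ of lines if it lies on at least $(q+1)/4$ of them.

**Lemma 6.** *If $|\mathcal L|\le\nu/8$, then at most $8q$ points are rich for $\mathcal L$.*

*Proof.* Let $c(P)$ count the lines of $\mathcal L$ through $P$. Its mean is $\bar c=(q+1)|\mathcal L|/\nu\le(q+1)/8$, and $\sum_Pc(P)^2=|\mathcal L|^2+q|\mathcal L|$. Since $(q+1)^2\ge\nu$, we get $\sum_P(c(P)-\bar c)^2\le q|\mathcal L|\le q(q+1)^2/8$. Each rich point contributes at least $(q+1)^2/64$ to this sum. □

A *configuration* consists of a set $\mathcal L_0$ of at most $\nu/16$ lines and, for each line $B$, a set $E(B)$ of at most $q/4$ points outside $B$. For a set $U$ of points, put

$$\mathcal L(U)=\mathcal L_0\cup\{B:E(B)\cap U\ne\emptyset\}.$$

Call $U$ *good* for the configuration if none of its points is rich for $\mathcal L(U)$.

**Lemma 7.** *For large $q$, there are sets $U_a$ of $2t$ points, indexed by $a\in[q]^5$, such that for every configuration at least half of them are good.*

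*Proof.* Fix a configuration, and draw $U=\{P_1,\dots,P_{2t}\}$ uniformly without replacement. The expected size of $\mathcal L(U)\setminus\mathcal L_0$ is at most $qt/2$. Hence $|\mathcal L(U)|>\nu/8$ with probability at most $8t/q$.

Put $\mathcal L_k=\mathcal L(U\setminus\{P_k\})$ for $k\in[2t]$. A line $B$ through $P_k$ belongs to $\mathcal L(U)$ exactly when it belongs to $\mathcal L_k$, because $P_k\notin E(B)$. Given the other points, $P_k$ is uniform on at least $q^2$ points. By Lemma 6, the probability that $|\mathcal L_k|\le\nu/8$ and $P_k$ is rich for $\mathcal L_k$ is at most $8/q$. Thus $U$ fails to be good with probability at most $8t/q+16t/q<1/4$.

Now draw the $q^5$ sets independently. By Hoeffding's inequality, fewer than half are good with probability at most $e^{-q^5/8}$. There are at most $2^{\nu+\nu^2}=2^{\mathcal O(q^4)}$ configurations, so a union bound applies. □

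**The items.** The items are the $\nu$ points, a set $I=[5]\times[q]$ of *index items*, two special items $u$ and $v$, and $q$ *name items*. Unused items bring the total to $m$. For $a\in[q]^5$, let $I_a=\{(k,a_k):k\in[5]\}$.

**The distribution and the rule.** Each agent draws one of its rows in the table uniformly, and then draws the row's parameters uniformly. Here $B$ and $G$ are lines, and $Z$ is a $t$-element subset of $U_a$. A row together with its parameters is a *role*.

| Agent | Role | Ranking begins with | Offer |
|---|---|---|---|
| 1 | reader $(a,Z)$ | $Z\cup(I\setminus I_a)$, then $u$ | $\{u\}$ |
| 1 | checker $B$ | $B$ | $B\cup\{v\}$ |
| 1 | plain probe | no initial items | $\emptyset$ |
| 1 | $u$-probe | $u$ | $\emptyset$ |
| 1 | index probe | $I$ | $\emptyset$ |
| 2 | writer $(a,Z)$ | $Z$, then $v$ | $(U_a\setminus Z)\cup I_a\cup\{u\}$ |
| 2 | guard $G$ | $G$, then $v$ | $\{v\}$ |
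| 2 | plain probe | no initial items | $\emptyset$ |
| 2 | $v$-probe | $v$ | $\emptyset$ |

Each set in the third column is ordered uniformly at random. The name items come next, in an order that identifies the role. This is possible because there are fewer than $q!$ roles. All remaining items follow in uniformly random order. The offer is thus a function of the ranking. Rankings outside the support offer $\emptyset$. This defines $f$.

At most $7q\le5\sqrt m$ positions precede the random tail. Hence $\mathbf E[\mathrm{rank}_i(S)]\le5\sqrt m+m/|S|$, which gives Assumption B with $\alpha=7$.

We next list the conflicts of $f$. Probes offer nothing, so only four cases matter.

- A reader and a guard make disjoint offers.
- A checker facing a guard receives $v$, while the guard receives a point of $B\cap G$.
- A writer facing a checker receives $v$ or a point of $Z$, and it offers neither.
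- A writer $(a',Z')$ facing a reader $(a,Z)$ receives $u$. The reader also receives $u$ exactly when $I_{a'}\subseteq I_a$ and $Z\cap(U_{a'}\setminus Z')=\emptyset$, that is, when $(a,Z)=(a',Z')$.

Therefore $\varepsilon(f)\le1/\binom{2t}t\le2^{-t}$.

**Nearby mechanisms.** Suppose that $h\in\mathcal M_{\rm SP}$ has $d(f,h)<10^{-4}$. Call a non-probe type *faithful* if, against each probe role of the other agent, that agent's items under $f$ and $h$ differ with probability less than $1/6$. Call a role *sound* if it contains a faithful type, and represent each sound role by one such type.

Every row has probability at least $1/5$. So the probabilities of the two agents having unfaithful types sum to at most $30\cdot2\,d(f,h)$. The fractions of unsound readers, checkers, writers and guards therefore sum to at most

$$300\,d(f,h)<0.03.\tag{4}$$

**Lemma 8.** *Under $h$, the representatives of sound roles behave as follows.*

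*(i) A reader offers exactly $\{u\}$, and a guard offers exactly $\{v\}$.*

*(ii) A checker $B$ offers $v$, and offers at most $q/4$ points outside $B$.*

*(iii) A writer $(a,Z)$ offers $u$, offers no index item outside $I_a$, and offers at most $q/4$ items in all.*

*Proof.* Let $M$ and $M'$ be the offers under $f$ and $h$. The plain probe ranks the name items first, so $M'$ contains none of them. It ranks all other items uniformly, so (1) gives $|M\triangle M'|<|M\cup M'|/6$. In particular $|M'\setminus M|<|M|/5$, and $M'=M$ when $|M|=1$. This proves (i) and, for large $q$, both size bounds.

The $v$-probe and the $u$-probe show that $v$ and $u$ are retained. If a writer offered $k\ge1$ index items outside $I_a$, the index probe would change its choice with probability at least $k/(5+k)\ge1/6$. □

Let $\mathcal L_0$ be the set of lines whose checker or guard is unsound. If the checker $B$ is sound, let $E(B)$ be the set of points outside $B$ that it offers under $h$. Otherwise let $E(B)=\emptyset$. By (4) and Lemma 8, this is a configuration.

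By Lemma 7 and (4), there is a pair $(a,Z)$ such that $U_a$ is good and both the reader and the writer $(a,Z)$ are sound. Let $A'$ be this writer's offer under $h$. We examine three profiles under $h$.

*Reader against writer.* The writer receives $u$. Since $u\in A'$, the reader must prefer some item of $A'$ to $u$. By Lemma 8(iii), that item is a point $P\in Z\cap A'$.

Of the $q+1$ lines through $P$, fewer than $(q+1)/4$ belong to $\mathcal L(U_a)$, and at most $q/4+2t$ contain another point of $A'\cup U_a$. Choose a line $B$ through $P$ of neither kind. Its checker is sound. Let $B'$ be its offer under $h$.

*Checker against guard.* Choose a line $G\ne B$ through $P$ that is outside $\mathcal L_0$ and misses $E(B)$. These conditions exclude fewer than $1+(q+1)/4+q/4$ lines, so $G$ exists. Against the guard $G$, the checker receives $v$. Since $v\in B'$, the guard must find a point of $G$ in $B'$. The only point of $G$ in $B\cup E(B)$ is $P$. Hence $P\in B'$.

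*Checker against writer.* By the choice of $B$, we have $A'\cap B=\{P\}$, so the checker receives $P$. We also have $B\cap Z=\{P\}$ and $E(B)\cap Z=\emptyset$. Hence $B'\cap Z=\{P\}$, and the writer receives $P$ too.

This contradicts the feasibility of $h$ and proves Theorem 5. □

## 7 APPLICATIONS

### 7.1 LEARNING FROM SAMPLED PROFILES

The procedure of [1] starts from a class $\mathcal F$ of menu rules that contains a feasible rule and has Natarajan dimension at most $D$ for each agent. Among the rules that are feasible on $N$ sampled profiles, it selects a rule $\widehat f$ closest to a target $g$ on the sample. Lemmas 3 and 4 of [1] show that, with any fixed confidence,

$$d(g,\widehat f)\le\min_{f\in\mathcal F\cap\mathcal M_{\rm SP}}d(g,f)+\widetilde{\mathcal O}\big(\sqrt{D/N}\big),\qquad\varepsilon(\widehat f)=\widetilde{\mathcal O}(nD/N).$$

Their Assumption A says that profiles differing in one agent's type have probabilities within a factor $\alpha$. It allows correlated types. Under it, their final bound requires $N$ to exceed $D\cdot m!$.

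**Corollary 9.** *Fix $n$, $\alpha$, $\delta$ and the confidence level. In the setting of [1], under Assumption A, a sample of $\widetilde{\mathcal O}(D)\cdot\exp(\mathcal O(\sqrt m\ln m))$ profiles suffices to transform $\widehat f$ into a mechanism in $\mathcal M_{\rm SP}$ with excess distance at most $\delta$.*

*Proof.* Under Assumption A, the distribution $\mathcal D$ and the uniform distribution are within a factor $\alpha^n$ of each other on every profile. For the stated sample size, Theorem 2(ii) therefore applies to $\widehat f$ under the uniform distribution, with distance $\delta/(2\alpha^n)$. The repair costs at most $\delta/2$ under $\mathcal D$, and the sampling error is also at most $\delta/2$. □

The transform here does not require knowledge of $\mathcal D$.

### 7.2 RARELY MANIPULABLE RULES

Call a profile *manipulable* for a rule if some agent gains by misreporting there. The same threshold governs feasible rules with few such profiles.

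**Corollary 10.** *Fix $n$, $\alpha\ge7$ and a sufficiently small $\delta>0$. Under Assumption B, every feasible rule $g$ with manipulation probability at most $\exp(-C'\sqrt m\ln m)$ has $\Delta(g)\le\delta$, where $C'$ depends only on $n,\alpha,\delta$. For large $m$, the statement is false with $2^{-\sqrt m/300}$ in place of this bound.*

*Proof.* Let $f$ be the menu rule that offers each agent all the items it can obtain under $g$ by varying its report. Then $f=g$ at every non-manipulable profile. Both $\varepsilon(f)$ and $d(f,g)$ are therefore at most the manipulation probability, and Theorem 2(ii) applies with $\delta/2$.

Conversely, given a menu rule $f$, let $g$ leave everyone unassigned at conflicts and agree with $f$ elsewhere. Then $g$ is feasible, it is manipulable only at conflicts of $f$, and $\Delta(g)\ge\Delta(f)-\varepsilon(f)$. Apply this to the rule of Theorem 5. □

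For voting under uniform preferences, Mossel and Rácz [9] show that a rule at distance $\delta$ from all non-manipulable rules is manipulable with probability at least a fixed polynomial in $\delta$, $1/n$ and $1/m$. No such bound holds for assignment, even under uniform preferences. Applied to Example 1, the last construction gives distance $\Omega(1/m)$ and manipulation probability at most $(m+1)2^{-m}$.

## 8 CONCLUSION AND OPEN QUESTIONS

For a fixed number of agents and under Assumption B, we have determined how rare conflicts must be for a menu rule to be repairable, up to a factor $\ln m$ in the exponent. Reaching this threshold requires making some items affordable that were not affordable before.

Several questions remain:

- Can the logarithm in Theorem 2(ii) be removed?
- What is the threshold for the *uniform* distribution alone? At distance $\delta$, Example 1 shows only that the conflict probability must be at most $m^{-\Omega(1/\delta)}$.
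- Does the square root persist without Assumption B, or when $n$ is comparable to $m$? There we have only the bound of Theorem 2(i).
- Our pruning step uses exact probabilities of sets of rankings. How efficiently can a transform with the same guarantee be evaluated?
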